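# Model selection consistency of Laplace power-expected-posterior priors for logistic regression on both sides of the separation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace power-expected-posterior (LPEP) prior averages over imaginary training samples that are conditioned not to be separable. Porwal and Rodriguez (2021) established model selection consistency of its unit information version for a fixed number $p$ of covariates. We study the whole range $p\le n-2$ in which the prior can be defined, with a true model of growing size $s$ and coefficients as small as a multiple of $\sqrt{\log n/n}$. The unit information version is consistent if $s^2\log n=o(n)$, and the robust version if $s^3\log n=o(n)$. None of these three orders can be improved. The results hold for all regular designs in general position when $\limsup p/n<1/2$, and we construct counterexamples for every limiting ratio in $(1/2,1)$. For Gaussian designs they hold up to $p=n-2$, where only two training samples survive the conditioning. The hyper-$g/n$ version, in contrast, can be inconsistent with $p=10$.

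## 1 Introduction

Bayesian variable selection in logistic regression requires proper priors on the coefficients, and default constructions based on maximum likelihood estimates break down under separation (Albert and Anderson, 1984). The LPEP prior of Porwal and Rodriguez (2021), which builds on Pérez and Berger (2002) and Fouskakis et al. (2015, 2018), avoids this problem by using only imaginary samples whose estimates are finite. Theorem 4 of that paper states that the unit information LPEP is model selection consistent for fixed $p$. Its discussion leaves growing $p$ open and points to the finiteness of these estimates as the obstacle. To our knowledge, the journal version (Porwal and Rodríguez, 2024) extends the result to sublinear growth of $p$ along the lines of Barber et al. (2016). We have not been able to compare its hypotheses with ours in detail, and we do not use it.

More is known for other priors. With $s$ denoting the true model size, Barber et al. (2016) prove consistency of the posterior mode among models of size at most $n^\psi$, $\psi<1/3$. Lee et al. (2025) treat a fractional posterior with a data-dependent prior when $s^3\log p=o(n)$. Li and Lu (2026) treat product slabs with a complexity prior on models, and verify their conditions for logistic regression when $s^2\log p=o(n)$ and $s^3=o(n\log p)$. The last two papers allow squared coefficients of order $\log p/n$, and all three allow $p>n$. They give sufficient conditions, for priors that involve no conditioning on the full design. That conditioning is the main difficulty for the LPEP: once $p/n$ exceeds $1/2$, all but an exponentially small fraction of binary vectors are separable (Cover, 1965; see also Candès and Sur, 2020).

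In this paper we find the exact order of the posterior odds against the true model under the unit information and robust LPEP, and hence sharp limits on $s$. We show that the separation threshold $p/n=1/2$ is also the threshold for consistency over all regular designs in general position, while for Gaussian designs it is no barrier at all. The proofs use no Laplace approximation of the marginal likelihood.

Section 2 reviews the prior, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the appendices.

## 2 Laplace power-expected-posterior priors: A brief review

Let $X$ be an $n\times(p+1)$ matrix of full column rank, with rows $x_i^T$ and with column $0$ equal to $\mathbf 1$. A model is a set $\gamma\subset\{0,\dots,p\}$ containing $0$, of size $p_\gamma=|\gamma|-1$. Coefficient vectors are padded with zeros as needed. Put
$$\psi(\eta)=\log(1+e^\eta),\qquad w=\psi'',\qquad \Psi(\beta)=\sum_i\psi(x_i^T\beta),\qquad F(\beta)=\nabla^2\Psi(\beta).$$
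The logistic likelihood is $f(y\mid\beta)=\exp\{y^TX\beta-\Psi(\beta)\}$.

Let $\tilde m$ be the law of $n$ conditionally independent Bernoulli variables whose common success probability is Beta$(1/2,1/2)$. Let $A$ be the set of $y^*\in\{0,1\}^n$ with a finite maximum likelihood estimate under the full model, and let $m^*=\tilde m(\cdot\mid A)$. For $y^*\in A$, every model has a finite estimate $\hat\beta_\gamma=\hat\beta_\gamma(y^*)$, with observed information $H_\gamma=F(\hat\beta_\gamma)_{\gamma\gamma}$. The LPEP prior $\pi_\gamma$ is the mixture
$$\beta_\gamma\mid y^*,\delta\sim\mathsf N(\hat\beta_\gamma,\delta H_\gamma^{-1}),\qquad y^*\sim m^*,\qquad \delta\sim f(\delta\mid\gamma).$$
We follow the general definition of $H_\gamma$ in Porwal and Rodriguez (2021); their display for the logistic case inverts the weights. The unit information version (UI-LPEP) has $\delta=n$. The robust and hyper-$g/n$ versions (R-LPEP and HGN-LPEP) have
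$$f^{R}(\delta\mid\gamma)=\frac12\Big(\frac{n+1}{|\gamma|}\Big)^{1/2}(\delta+1)^{-3/2}\,\mathbf 1\Big(\delta+1>\frac{n+1}{|\gamma|}\Big),\qquad f^{HGN}(\delta)=\frac1n\Big(1+\frac\delta n\Big)^{-2}.$$
The prior on models is
$$f(\gamma)=\frac1{q+1}\binom p{p_\gamma}^{-1}\mathbf 1(p_\gamma\le q).$$
For $q=p$ this is the Beta-Binomial$(1,1)$ prior used by Porwal and Rodriguez.

We need two facts about $A$. First, $y^*\notin A$ if and only if some $\beta\ne0$ has $(2y_i^*-1)x_i^T\beta\ge0$ for all $i$ (Albert and Anderson, 1984). By Stiemke's alternative,
$$y^*\in A\iff\text{some }v\text{ has }X^Tv=0\text{ and }(2y_i^*-1)v_i>0\text{ for all }i.\tag1$$
In particular, the prior exists only if $p\le n-2$.

Second, say that $X$ is in *general position* if every $p+1$ rows are linearly independent. In that case the counting theorem of Cover (1965) gives
$$|A|=2^nB(p+1),\qquad\text{where }B(k)=\Pr\{\mathrm{Bin}(n-1,1/2)\ge k\}.\tag2$$

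## 3 Model selection consistency of the LPEP prior

### 3.1 Regularity conditions

The data follow $f(y\mid\beta^0)$. The true model $T$ consists of $0$ and the $s$ indices of the nonzero slopes. Put $d=s+1$, and let $\beta_{\min}$ be the smallest nonzero slope in absolute value, with $\beta_{\min}=\infty$ if $s=0$. All these objects may depend on $n$.

A vector is *$k$-sparse* if it has at most $k$ nonzero slopes. Unmarked norms are Euclidean or operator norms. For a constant $a\ge1$, consider the following conditions.

- **(R1)** $\|\beta^0\|\le a$, $\max(s,1)\le q\le p$, and $|x_{ij}|\le a\sqrt{\log n}$ for all $i$ and all $j\in T$.
- **(R2)** $\|Xu\|_1\ge n\|u\|/a$ and $\|Xu\|\le a\sqrt n\|u\|$ for all $2q$-sparse $u$.
- **(R3)** $\sum_i|x_i^Tu|^3\le an\|u\|^3$ for all $\min(2q,\sqrt n)$-sparse $u$.

These play the role of the Hessian conditions of Barber and Drton (2015) and Barber et al. (2016). Define
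$$\Omega_n=\frac{\Pr(\gamma\ne T\mid y)}{\Pr(\gamma=T\mid y)},\qquad \varepsilon_n=\omega d\sqrt{\frac{\log n}n},\qquad \omega=\begin{cases}1&\text{for the UI-LPEP,}\\ \sqrt d&\text{for the R-LPEP.}\end{cases}$$
Consistency means that $\Omega_n\to0$ in probability.

### 3.2 Fixed designs

**Theorem 1.** *Consider the UI-LPEP or the R-LPEP. Assume (R1)–(R3), $\varepsilon_n=O(1)$ and $q\le c_*n$, where $c_*>0$ depends only on $a$. Assume also that either*

*(i) $q=p$, or*

*(ii) $X$ is in general position and $\limsup p/n<1/2$.*

*Then there are constants $C_\beta,c_\beta>0$ for which the following hold.*

*(a) If $\varepsilon_n\to0$ and $n\beta_{\min}^2\ge C_\beta\log n$, then $\Omega_n=O_P(\varepsilon_n)$.*

*(b) If $s<q$ and $\min(q,p-s)\ge n^\alpha$ for some $\alpha>0$, then $\Pr(\Omega_n\ge c\,\varepsilon_n)\to1$ for some $c>0$.*

*(c) If $1\le s\le p/2$ and $n\beta_{\min}^2\le c_\beta\log n$, then $\Omega_n\to\infty$ in probability.*

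The proof is in Appendix B. Suppose that $s<q$, $s\le p/2$ and $n\beta_{\min}^2\ge C_\beta\log n$. Along any subsequence on which $\varepsilon_n$ stays away from zero, eventually $s\ge n^{1/4}$, so (b) applies. In the setting of the theorem, therefore,
$$\text{the UI-LPEP is consistent}\iff s^2\log n=o(n),$$
$$\text{the R-LPEP is consistent}\iff s^3\log n=o(n).$$

For fixed $p$ and $\beta^0$, bounded rows and a lower bound on the eigenvalues of $X^TX/n$ imply (R1)–(R3). Any other fixed positive prior on models then changes $\Omega_n$ by a bounded factor. Case (i) thus contains Theorem 4 of Porwal and Rodriguez (2021).

### 3.3 Gaussian designs

For Gaussian covariates, the restrictions on $p$ and on $q$ can both be removed.

**Theorem 2.** *Let the vectors $(x_{i1},\dots,x_{ip})$ be independent $\mathsf N(0,\Sigma)$, with the eigenvalues of $\Sigma$ bounded away from zero and infinity. Let $1\le p\le n-2$ be arbitrary, $\|\beta^0\|=O(1)$ and $\varepsilon_n=O(1)$. If $s\ge1$, then conclusions (a)–(c) of Theorem 1 hold for the UI-LPEP and the R-LPEP, under the joint law of $(X,y)$, for every $q$ with $s\le q\le p$. If $s=0$, they hold for $1\le q\le\min(p,cn)$, where $c>0$ is a constant.*

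The proof, given in Appendix C, rests on one observation. Conditioning on $A$ may be exponentially costly, but deleting $h$ covariates changes that cost by a factor of only $n^{O(h)}$.

### 3.4 Inconsistency beyond the separation threshold

The constant $1/2$ in Theorem 1 cannot be increased, even for a single fixed signal.

**Theorem 3.** *Let $\kappa\in(1/2,1)$. There are constants $b,c>0$ and designs in general position with $p=\lfloor\kappa n\rfloor$ such that the following holds for $\beta^0=(0,b,0,\dots,0)$ and any $1\le q\le cn$. Conditions (R1)–(R3) are satisfied, yet $\Pr(\gamma=T\mid y)\to0$ in probability under all three versions of the LPEP.*

See Appendix D for the construction.

### 3.5 The hyper-$g/n$ version

The HGN-LPEP allows arbitrarily small $\delta$, so one atypical training sample can create a spike in the prior. As a result, Theorem 1 does not extend to it.

**Theorem 4.** *Let $p=q=10$. There are designs with bounded rows and with the eigenvalues of $X^TX/n$ bounded away from zero, and true vectors with slopes $(1,2,\dots,9,0)$ and bounded intercepts, for which $\Pr(\gamma=T\mid y)\to0$ in probability under the HGN-LPEP.*

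The proof is in Appendix E. In this example the first row of the design and the true intercept vary with $n$.

## 4 Discussion

Restricting the LPEP to non-separable training samples is harmless for regular designs in general position below the separation threshold, and for Gaussian designs above it. The hyperprior matters more than fixed-$p$ asymptotics suggest. The robust hyperprior weakens the penalty for a spurious covariate by a factor of order $\sqrt d$, which lowers the largest recoverable model size from $(n/\log n)^{1/2}$ to $(n/\log n)^{1/3}$.

Several questions remain. We have not matched the constants $c_\beta$ and $C_\beta$. Inconsistency is proved at the boundary $\varepsilon_n\asymp1$, which shows that the growth conditions are sharp, but we do not analyze $\varepsilon_n\to\infty$. For fixed designs, we also leave open the case $p/n\to1/2$ and the removal of the bound $q\le c_*n$.

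## Appendix A. Preliminary results

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Put
$$F_0=F(\beta^0),\qquad \xi=y-\mathsf Ey,\qquad \rho=\sqrt{d\log n/n},\qquad h=h(\gamma)=|\gamma\triangle T|.$$
At most $n^h$ models share a given value of $h$. The assumption $\varepsilon_n=O(1)$ gives
$$d=O(\sqrt{n/\log n}),\qquad d\rho^2=O(1),\qquad \omega^2\rho=O(1),\qquad \omega\rho=o(n^{-1/7}).\tag3$$
If $\xi'$ has independent centered Bernoulli coordinates and $W$ has rank at most $k$, then Hoeffding's inequality and a $1/2$-net give
$$\Pr\{\|W\xi'\|^2>4\|W\|^2(k+x)\}\le e^{-x}.\tag4$$

### A.1 The likelihood

**Lemma 1.** *Assume (R2) and (R3).*

*(a) If $\theta$ and $u$ are $2q$-sparse and $\|\theta\|\le R$, then, with $c=c(a,R)$,*
$$cn\|u\|^2\le u^TF(\theta)u\le a^2n\|u\|^2/4,$$
$$\Psi(\theta+u)-\Psi(\theta)-\nabla\Psi(\theta)^Tu\ge cn\min(\|u\|^2,\|u\|).$$

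*(b) If $u,v,z$ are $\min(2q,\sqrt n)$-sparse, then $|u^T\{F(\theta+z)-F(\theta)\}v|\le an\|u\|\|v\|\|z\|$ for every $\theta$.*

*Proof.* Let $\|u\|=1$, $0\le\lambda\le1$ and $L=2a^3(R+1)$. At most $na^2(R+1)^2/L^2$ rows have $|x_i^T(\theta+\lambda u)|>L$. By Cauchy–Schwarz, they contribute at most $n/(2a)$ to $\|Xu\|_1$. The other rows therefore have $\sum(x_i^Tu)^2\ge n/(4a^2)$, so $u^TF(\theta+\lambda u)u\ge w(L)n/(4a^2)$. Integrate twice and use convexity for $\lambda>1$. The upper bound follows from $w\le1/4$. Part (b) follows from $|w'|\le1$ and Hölder's inequality. $\square$

Let $\Lambda(u)=f(y\mid\beta^0+u)/f(y\mid\beta^0)$. Then $\mathsf E\Lambda(u)=1$ and $|\log\Lambda(u)|\le\|Xu\|_1$. For $2q$-sparse $u$, Lemma 1(a) gives
$$\log\Lambda(u)\le\xi^TXu-cn\min(\|u\|^2,\|u\|),\qquad \frac{\Lambda(u)+\Lambda(-u)}2\ge e^{-Cn\|u\|^2}.\tag5$$
Put $\Gamma(u,v)=\int_0^1\!\int_0^1u^TF(\beta^0+\lambda u+\lambda'v)v\,d\lambda\,d\lambda'$, which is the mixed second difference of $\Psi$ at $\beta^0$. Direct calculation gives
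$$\Lambda(u+v)=\Lambda(u)\Lambda(v)e^{-\Gamma(u,v)},\qquad \mathsf E\{\Lambda(u)\Lambda(v)\}=e^{\Gamma(u,v)}.\tag6$$
For $u,v$ as in Lemma 1(b),
$$|\Gamma(u,v)-u^TF_0v|\le an\|u\|\|v\|(\|u\|+\|v\|).\tag7$$

### A.2 The training samples

Let $t$ be the mean of the entries of $y^*$. Let $P_\gamma$ be the projection onto the column space of $X_\gamma$, and $P_0$ the projection onto $\mathbf 1$. We call $m^*$ *regular* if the following hold for a fixed integer $M\ge4$.

- **(T1)** $m^*(1/M\le t\le1-1/M)\ge1/M$.
- **(T2)** $m^*(|t-1/2|^2\le M\log n/n)\ge n^{-M}$.
- **(T3)** $m^*(G_j^c)\le n^{-j}$ for every integer $j\ge1$, where
$$G_j=\{y^*:\|(P_\gamma-P_T)y^*\|^2\le M(h(\gamma)+j)\log n\text{ for all }\gamma\}.$$

**Lemma 2.** *In either case of Theorem 1, $\tilde m(A)\ge c$ and $m^*$ is regular.*

*Proof.* Let $y^*$ have independent Bernoulli$(\mu)$ entries. We claim that $\Pr(y^*\in A)\to1$ uniformly for $\mu$ in a fixed interval around $1/2$.

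In case (i), (4) gives $\|X^T(y^*-\mu\mathbf 1)\|^2\le4a^2n(p+1+\log n)$ with probability at least $1-1/n$. Apply Lemma 1(a) at $(\operatorname{logit}\mu,0,\dots,0)$ for $\mu\in[1/4,3/4]$. If $c_*$ is small, the log-likelihood tends to $-\infty$ in every direction, so $y^*\in A$.

In case (ii), (2) and Hoeffding's inequality give
$$\Pr(y^*\notin A)\le\{1-B(p+1)\}(1+2|\mu-1/2|)^n\le e^{-cn+2n|\mu-1/2|}.$$

The claim gives $\tilde m(A)\ge c$ and (T1). Restricting to $|\mu-1/2|\le n^{-1/2}$ gives (T2). Finally, $P_\gamma-P_T$ annihilates $\mathbf 1$, has norm at most one, and has rank at most $h$. Apply (4) given $\mu$ with $x=(2h+j+1)\log n$, sum over $\gamma$, and use $m^*\le C\tilde m$. This gives (T3). $\square$

### A.3 The prior density

The next lemma compares the priors of two models. Its error depends on the distance between the models and not on their dimension.

**Lemma 3.** *Assume (R1)–(R3), $\varepsilon_n=O(1)$ and that $m^*$ is regular. For the UI-LPEP or the R-LPEP, put $\Pi=\pi_T(\beta^0)$. Then $\Pi\ge c^d$. For each fixed $K$ there is a constant $C$ such that*
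$$C^{-(h+1)}\le\frac{\pi_\gamma(\beta)}{\omega^{p_\gamma-s}\,\Pi}\le C^{h+1}$$
*whenever $p_\gamma\le\min(q,Kd)$, $\beta$ is supported on $\gamma$, and $\|\beta-\beta^0\|\le K\rho$.*

*Proof.* Let $k=|\gamma|$. By (3), Lemma 1 applies to all vectors supported on $\gamma\cup T$. Writing $\mathsf E^*$ for expectation under $m^*$, we have $\pi_\gamma(\beta)=\mathsf E^*\phi_\gamma(\beta)$ with $\phi_\gamma(\beta)=D_\gamma g_k(z)$, where
$$D_\gamma=\Big|\frac{H_\gamma}{2\pi n}\Big|^{1/2},\qquad z=\frac{(\beta-\hat\beta_\gamma)^TH_\gamma(\beta-\hat\beta_\gamma)}n,\qquad g_k(z)=\mathsf E_\delta\Big\{\Big(\frac n\delta\Big)^{k/2}e^{-nz/(2\delta)}\Big\}.$$
Since $\eta^2w(\eta)\le1$, every $y^*\in A$ satisfies
$$z\le2+\|X\beta\|^2/(2n)\le C.\tag8$$

*Step 1: the hyperprior.* We show that, for bounded $z,z'\ge0$,
$$|\log g_k(z)-\log g_d(z')-(k-d)\log\omega|\le C(1+|k-d|+\omega^2|z-z'|),\tag9$$
and that $(c\omega)^d\le g_d(z)\le C\omega^d$. Together these give $g_k(z)\le C^{h+1}\omega^k$.

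Both claims are immediate for $\delta=n$. Under $f^R$, write $\delta+1=(n+1)/(kV)$, where $V$ has density $1/(2\sqrt v)$ on $(0,1)$. Then $n/\delta=kV\{1+O(k/n)\}$. Since $k^2=o(n)$,
$$g_k(z)\asymp k^{k/2}J_k(z),\qquad J_k(z)=\mathsf E(Ve^{-Vz})^{k/2}.$$
Log-convexity of moments gives $c\le J_1\le J_{k+1}/J_k\le1$. Also $|\partial_z\log J_k|\le k/2$ and $k|\log(k/d)|\le C|k-d|$. The claims follow.

*Step 2: typical training samples.* Fix $\tau\in(0,1/M]$ and an integer $j_0\ge M+1$, both chosen below. Put $j=j_0\omega^2$ and $\mathcal G=G_j\cap\{\tau\le t\le1-\tau\}$. Take $y^*\in\mathcal G\cap A$ and let $\theta_t=(\operatorname{logit}t,0,\dots,0)$.

The definition of $G_j$, applied to $\gamma$ and to the null model, gives $\|(P_\gamma-P_0)y^*\|\le C\sqrt n\rho$. Hence the score $X_\gamma^T(y^*-t\mathbf 1)$ at $\theta_t$ has norm at most $Cn\rho$. Lemma 1(a) then yields $\|\hat\beta_\gamma-\theta_t\|\le C\rho$. The score equation and Lemma 1(b) now give
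$$t(1-t)X(\hat\beta_\gamma-\theta_t)=(P_\gamma-P_0)y^*+O(\sqrt n\rho^2).$$
Subtracting the same identity for $T$, we obtain
$$d\,\|\hat\beta_\gamma-\hat\beta_T\|\le Cd\Big\{\sqrt{(h+j)\log n/n}+\rho^2\Big\}\le C(h+1).$$

By Lemma 1 and Weyl's inequality, replacing $F(\hat\beta_\gamma)_{\gamma\gamma}$ with $F(\hat\beta_T)_{\gamma\gamma}$ changes the log determinant by at most $C(h+1)$. By interlacing, the principal minors of $F(\hat\beta_T)/n$ on $\gamma$ and on $T$ differ by a factor of at most $C^h$. Thus $|\log(D_\gamma/D_T)|\le C(h+1)$.

Moreover, $z=t(1-t)\|X(\beta^0-\theta_t)\|^2/n+O(\rho)$, and the leading term does not depend on $(\gamma,\beta)$. By (3) and (9),
$$\Big|\log\frac{\phi_\gamma(\beta)}{\omega^{k-d}\phi_T(\beta^0)}\Big|\le C(h+1)\qquad\text{on }\mathcal G.\tag{10}$$

*Step 3: lower bounds.* Let $\Pi_0=\mathsf E^*\{\phi_T(\beta^0)\mathbf 1_{\mathcal G}\}$. The set $G_1\cap\{1/M\le t\le1-1/M\}$ lies in $\mathcal G$ and has mass at least $1/(2M)$. On it, $H_T\succeq cnI$ by the argument of Step 2. Hence
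$$\Pi_0\ge(c_0\omega)^d,\tag{11}$$
with $c_0$ independent of $\tau$, $j_0$ and $K$.

For the UI-LPEP we need a second bound. Let $\bar D_\gamma=|X_\gamma^TX_\gamma/(8\pi n)|^{1/2}$. The set $G_{M+1}\cap\{|t-1/2|^2\le M\log n/n\}$ lies in $\mathcal G$ and has mass at least $n^{-M}/2$. On it, $\|\hat\beta_T\|\le C\rho$.

Put $\hat\eta_i=x_i^T\hat\beta_T$. By the Cauchy–Binet formula, $(D_T/\bar D_T)^2$ is the mean of $\prod_{i\in I}4w(\hat\eta_i)$ over a random set $I$ of $d$ rows, drawn with probability proportional to the squared minor of $X_T$. Its inclusion probabilities are $(P_T)_{ii}\le Cd\log n/n$. Jensen's inequality and $4w(\eta)\ge e^{-\eta^2/4}$ give
$$2\log(D_T/\bar D_T)\ge-\tfrac14\sum_i(P_T)_{ii}\hat\eta_i^2\ge-Cd\rho^2\log n\ge-C\log n.$$
So, for the UI-LPEP,
$$\Pi_0\ge n^{-c_1}\bar D_T,\tag{12}$$
with $c_1$ independent of $\tau$, $j_0$ and $K$.

*Step 4: the remaining samples.* Suppose that $t\notin[\tau,1-\tau]$. The fitted probabilities average to $t$, so the weights in $H_\gamma$ sum to at most $n\tau$. Hölder's inequality and (R3) give $H_\gamma\preceq a\tau^{1/3}nI$. Choose $\tau$ with $a\tau^{1/3}\le c_0^2$. Then (11) gives
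$$\phi_\gamma(\beta)\le C^{h+1}(c_0\omega)^k\le C^{h+1}\omega^{k-d}\Pi_0.$$

Next, every $y^*\in A$ satisfies $D_\gamma\le\bar D_\gamma\le C^h\bar D_T$. So $G_j^c$ contributes at most $C^{h+1}\omega^kn^{-j}\bar D_T$ to $\pi_\gamma(\beta)$. This is also at most $C^{h+1}\omega^{k-d}\Pi_0$. For the UI-LPEP, choose $j_0\ge c_1$ and use (12). For the R-LPEP, use $j\ge d$, $\bar D_T\le a^d$ and (11).

Together with (10), these bounds prove the two-sided inequality with $\Pi_0$ in place of $\Pi$. Taking $\gamma=T$ shows that $\Pi\asymp\Pi_0$. $\square$

## Appendix B. Proof of Theorem 1 (Fixed designs)

We use (i) and (ii) only through the regularity of $m^*$. Put $M_\gamma=\int\Lambda(\beta-\beta^0)\pi_\gamma(\beta)\,d\beta$, so that
$$\Omega_n=\sum_{\gamma\ne T}\frac{f(\gamma)M_\gamma}{f(T)M_T}.$$
Integrate over a cube of side $n^{-2}$ centered at $\beta^0$. Lemma 3 and $f(T)\ge n^{-d}$ give, for every $y$,
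$$f(T)M_T\ge n^{-4d}.\tag{13}$$

### B.1 Localization

By (4) and a union bound, with probability tending to one,
$$\|X_S^T\xi\|^2\le Cn\{d+\log n+m\log(en/m)\}\tag{14}$$
for all $S\supset T$ with $m=|S\setminus T|\le q$. The last term is read as zero when $m=0$. We work on this event.

Let $R_k^2=C_1\{d\log n+k\log(en/k)\}/n$. Choose $C_1=C_1(a)$ large and then $c_*$ small. For a model of size $k$, (5) and (14) give $\Lambda(\beta-\beta^0)\le n^{-6d}$ whenever $\|\beta-\beta^0\|>R_k$.

Since $\delta\ge n/(2k+2)$ and $H_\gamma\preceq CnI$, the density $\pi_\gamma$ is at most $\{C(k+1)\}^{(k+1)/2}$. The prior mass of $\{\|\beta-\beta^0\|\le R_k\}$ is therefore at most $(CR_k^2)^{(k+1)/2}$, with $C=C(a)$. This is at most $n^{-k/8}$ if $k\le n^{2/3}$. It is at most $e^{-k}$ if $n^{2/3}<k\le c_*n$ and $c_*$ is small. In both cases it is at most $n^{-6d}$ when $k>48d$.

Call a model *small* if $p_\gamma\le\min(q,48d)$. For small models, $R_k\le K\rho$ with $K\ge48$ fixed. Let $M_\gamma'$ be the part of $M_\gamma$ coming from $\|\beta-\beta^0\|\le K\rho$. By $\mathsf E\Lambda=1$, Markov's inequality and (13), with probability tending to one,
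$$\Omega_n\le\frac2n+\sum_{\gamma\ne T\text{ small}}\frac{f(\gamma)M'_\gamma}{f(T)M_T},\qquad M_T\le2M_T'.\tag{15}$$

### B.2 Removing the shared coefficients

Fix a small $\gamma\ne T$, and let $U=\gamma\cap T$ and $\Delta=\gamma\triangle T$. We orthogonalize parameters in the sense of Cox and Reid (1987). For $b\in\mathbb R^\Delta$, define $v(b)$, supported on $\gamma\cup T$, by
$$v(b)_\Delta=b,\qquad v(b)_U=-\{(F_0)_{UU}\}^{-1}(F_0)_{U\Delta}\,b.$$
Then $\|b\|\le\|v(b)\|\le C\|b\|$. Every vector supported on $\gamma\cup T$ is uniquely $u+v(b)$ with $u\in\mathbb R^U$. This change of variables has unit Jacobian, also when some coordinates of $b$ are held fixed. Since $u^TF_0v(b)=0$, (7) gives
$$|\Gamma(u,v(b))|\le Cn(\|u\|^2\|b\|+\|b\|^3).\tag{16}$$

Let $\rho_0^2=C_2(d+\log n)/n=O(\rho^2)$ and $N_U=\int_{\|u\|\le\rho_0}\Lambda(u)\,du$. Integrating the second inequality of (5) over $\|u\|^2\le|U|/n$ gives $N_U\ge(c'/n)^{|U|/2}$. For large $C_2$, (5) and (14) give $\Lambda(u)\le e^{-cn\|u\|^2/2}$ on $\rho_0<\|u\|\le1$, and hence
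$$\int_{\rho_0<\|u\|\le1}\Lambda(u)e^{cn\|u\|^2/4}du\le e^{-cn\rho_0^2/8}(C/n)^{|U|/2}\le N_U.$$
Put $e(b)=C\{(d+\log n)\|b\|+n\|b\|^3\}$. For $\|b\|\le K\rho$ and any fixed $C'$, (6) and (16) now yield
$$\int_{\|u\|\le C'\rho}\Lambda(u+v(b))\,du\le2N_U\Lambda(v(b))e^{e(b)},\tag{17}$$
$$\int_{\|u\|\le\rho_0}\Lambda(u+v(b))\,du\ge N_U\Lambda(v(b))e^{-e(b)}.\tag{18}$$
The factor $N_U$ will cancel, so it never has to be approximated.

By (4), with probability tending to one, $|\xi^TXv(b)|\le C\|b\|\sqrt{nh\log n}$ for all small $\gamma\neq T$ and all $b$. We work on this event too. Let $b_h=C_3\sqrt{h\log n/n}$ with $C_3$ large. By (3), $e(b)\le Ch$ when $\|b\|\le b_h$, and $e(b)=o(n\|b\|^2)$ when $b_h<\|b\|\le K\rho$. So (5) gives
$$\Lambda(v(b))e^{e(b)}\le C^h\Lambda(v(b))\mathbf 1(\|b\|\le b_h)+e^{-cn\|b\|^2}\qquad(\|b\|\le K\rho).\tag{19}$$

### B.3 Part (a)

Write $R=T\setminus\gamma$, $J=\gamma\setminus T$, $r=|R|$ and $m=|J|$, so that $h=r+m$. Model $\gamma$ corresponds to $b=(-\beta_R^0,b_J)$, and model $T$ to $b=(b_R,0)$.

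Lemma 3 and (18), with $b_R$ in a centered cube of side $n^{-2}$, give $M_T\ge c\Pi N_Un^{-2r}$. Lemma 3, (17) and (19) then give
$$\frac{M'_\gamma}{M_T}\le C^h\omega^mn^{2r}\Big(Y_\gamma+n^{-m/2}e^{-cn\|\beta_R^0\|^2}\Big),\qquad Y_\gamma=\int_{\|b\|\le b_h}\Lambda(v(b))\,db_J.\tag{20}$$
When $m=0$, the integral means evaluation. For large $C_\beta$, the exponential in (20) is at most $n^{-5r}$. Since $(h/m)^m\le e^r$, the domain of integration has volume at most $C^h(\log n/n)^{m/2}$. This also bounds $\mathsf EY_\gamma$.

*A test for omitted covariates.* We construct an event $\mathcal E$, of probability tending to one, such that
$$\mathsf E(Y_\gamma\mathbf 1_{\mathcal E})\le C^h(\log n/n)^{m/2}n^{-5r}\qquad\text{if }r=0\text{ or }h\le\sqrt s.\tag{21}$$
Only $r\ge1$ needs an argument. The test direction is a greedy analogue of the debiasing directions of Zhang and Zhang (2014).

Given $R$, minimize $\zeta^TF_0\zeta$ subject to $\zeta_R=\beta_R^0/\|\beta_R^0\|$, with the coordinates in $T\setminus R$ free and all others zero. If some $l\notin T$ has $|(F_0\zeta)_l|>a^2n/\sqrt s$, free that coordinate and minimize again. Each step lowers the minimum by at least $(F_0\zeta)_l^2/(F_0)_{ll}\ge4a^2n/s$. The initial minimum is at most $a^2n/4$, so fewer than $s$ steps occur. The final vector $\zeta$ depends only on $R$, is $2s$-sparse, and satisfies
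$$1\le\|\zeta\|\le C,\qquad (F_0\zeta)_{T\setminus R}=0,\qquad \max_{l\notin T}|(F_0\zeta)_l|\le\frac{a^2n}{\sqrt s},\qquad \zeta_R^T(F_0\zeta)_R=\zeta^TF_0\zeta\ge cn.$$

Let $\mathcal E$ be the event that $\xi^TX\zeta\ge-C\sqrt{nr\log n}$ for every nonempty $R$. Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\to1$.

Now $\mathsf E\{\Lambda(v(b))\mathbf 1_{\mathcal E}\}$ is the probability of $\mathcal E$ when $y$ is drawn with parameter $\beta^0+v(b)$, the vector $\xi$ keeping its original centering. Suppose $\|b\|\le b_h$ and $h\le\sqrt s$. Then $\|b_J\|_1\le C\sqrt{s\log n/n}$. By Lemma 1(b), the mean of $\xi^TX\zeta$ under that parameter is
$$\zeta^TF_0v(b)+O(h\log n)\le-cn\|\beta_R^0\|+C\sqrt{n\log n}.$$
We have $n\|\beta_R^0\|^2\ge C_\beta r\log n$. For large $C_\beta$, Hoeffding's inequality therefore bounds this probability by $n^{-5r}$. This proves (21).

*Summation.* The models with given $(r,m)$ satisfy
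$$\sum\frac{f(\gamma)}{f(T)}\le\binom sr\binom{p-s}m\frac{\binom ps}{\binom p{s-r+m}}=\binom{s-r+m}m\binom{p-s+r-m}r\le\binom{s+m}mn^r.$$
Also $\binom{s+m}m\le d^m$. Multiply the right side of (20) by $\mathbf 1_{\mathcal E}f(\gamma)/f(T)$ and take expectations. The models covered by (21) contribute at most
$$\sum_{(r,m)\ne(0,0)}(C\varepsilon_n)^m(C/n^2)^r=O(\varepsilon_n).$$
The second term of (20), summed over all small models, obeys the same bound.

It remains to treat $Y_\gamma$ when $r\ge1$ and $h>\sqrt s$. Its domain is empty unless $C_\beta r\le C_3^2h$. For large $C_\beta$ this forces $m\ge100r$, and so $m\ge\sqrt s/2$. Then $\binom{s+m}m\le(C\sqrt d)^m$. By (3), each such pair $(r,m)$ contributes at most
$$n^{3r}(C\omega\rho)^m\le n^{-m/10}.$$
These terms sum to $O(1/n)$. Markov's inequality and (15) prove (a).

### B.4 Part (b)

For $j\notin T$, let $v_j$ be the vector $v(1)$ of the model $T\cup\{j\}$. Let $b_*=\sqrt{c_2\log n/n}$, with $c_2\le1$ to be chosen. Lemma 3, (15), (17) and (18) give
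$$M_T\le C\Pi N_T,\qquad M_{T\cup\{j\}}\ge c\,\omega\Pi N_T\int_{-b_*}^{b_*}\Lambda(bv_j)\,db.$$
The prior odds of $T\cup\{j\}$ to $T$ equal $d/(p-s)$. Hence
$$\Omega_n\ge c\,\omega d\,V,\qquad V=\frac1{p-s}\sum_{j\notin T}\int_{-b_*}^{b_*}\Lambda(bv_j)\,db,\qquad \mathsf EV=2b_*.$$

We show that $V$ concentrates. Put $c_{jl}=v_j^TF_0v_l/n$ and $k=\min(q,p-s)$. Every $k\times k$ principal submatrix of $(c_{jl})$ is a Schur complement of norm at most $C$. Its squared entries therefore sum to at most $Ck$. Averaging over these submatrices shows that the mean of $c_{jl}^2$ over all pairs is at most $C/k$.

By (7), $|\Gamma(bv_j,b'v_l)|\le c_2|c_{jl}|\log n+Cnb_*^3$ for $|b|,|b'|\le b_*$. Using (6) and $e^x-1\le|x|e^{|x|}$, we get
$$\frac{\operatorname{Var}V}{(\mathsf EV)^2}\le Cn^{Cc_2}\big\{n^{-\alpha/2}\log n+n^{-1/2}(\log n)^{3/2}\big\}.$$
This tends to zero for small $c_2$. So $V\ge b_*$ with probability tending to one, which proves (b).

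### B.5 Part (c)

Take $j$ with $|\beta_j^0|=\beta_{\min}$, and let $\gamma=U=T\setminus\{j\}$. Lemma 3 and (15)–(19) give
$$M_\gamma\ge c\,\omega^{-1}\Pi N_U\Lambda(v(-\beta_j^0)),\qquad M_T\le\Pi N_U\,O_P(\sqrt{\log n/n}).$$
The variable $\log\Lambda(v(-\beta_j^0))$ has mean at least $-Cc_\beta\log n$ and variance $O(\log n)$. Also $f(\gamma)\ge f(T)$ and $\omega=O(n^{1/6})$. For small $c_\beta$, the posterior odds of $\gamma$ to $T$ therefore diverge. $\square$

## Appendix C. Proof of Theorem 2 (Gaussian designs)

The bounds in Appendix B are uniform over designs satisfying (R1)–(R3) and (T1)–(T3) with given constants. We first verify these conditions with probability tending to one, with $q$ replaced by $\min(q,q_0)$, where $q_0=\lfloor cn\rfloor$ and $c$ is small. We then dispose of the larger models. Write $X=(\mathbf 1,Z\Sigma^{1/2})$, where $Z$ is standard Gaussian.

### C.1 The design conditions

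On a support with $k$ slopes, $Xu=(\mathbf 1,Z')\tilde u$, where $Z'$ is an $n\times k$ standard Gaussian matrix and $\|\tilde u\|\asymp\|u\|$. We have $\|(\mathbf 1,Z')\|\le4\sqrt n$ except with probability $e^{-n/2}$.

For a unit vector $\tilde u$, the variable $\|(\mathbf 1,Z')\tilde u\|_1/n$ has mean at least $1/2$ and is $n^{-1/2}$-Lipschitz in $Z'$. So it exceeds $1/4$ except with probability $e^{-n/32}$. A $1/32$-net and a union bound over supports give (R2) for small $c$.

Chevet's inequality gives $\mathsf E\|Z'\|_{2\to3}\le C(n^{1/3}+\sqrt k)$, and this norm is $1$-Lipschitz in $Z'$. A union bound over supports with $k\le\sqrt n$ gives (R3). Gaussian tails give (R1). See Vershynin (2018) for these standard inequalities.

### C.2 Regularity of $m^*$

Almost surely $X$ is in general position. Put $B=B(p+1)$. The Beta$(1/2,1/2)$ density is at least $2/\pi$, so every $y^*$ has $\tilde m(y^*)\ge2^{-n}/n$. Thus (2) gives
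$$\tilde m(A)\ge B/n\quad\text{almost surely.}\tag{22}$$
By Wendel (1962), a fixed $y^*$ fails to be strictly separated by $k$ independent standard Gaussian columns, without intercept, with probability exactly $B(k)$. Comparing consecutive binomial coefficients gives $B(k-1)\le nB(k)$ for $1\le k\le n-1$. Hence
$$B(p-h)\le n^{h+1}B\qquad(0\le h\le p).\tag{23}$$

*(T1).* For $p\le n/4$, use Lemma 2. Otherwise $\ker Z^T$ is a uniformly distributed subspace of dimension at most $3n/4$. By Kashin's theorem (Kashin, 1977; Pisier, 1989, Chapter 6), with probability tending to one all its vectors satisfy $\|v\|_1\ge c\sqrt n\|v\|$. For $y^*\in A$, the vector $v$ in (1) lies in this subspace and sums to zero. So $\|v\|_1\le2\sqrt{n\min(t,1-t)}\,\|v\|$. Every $y^*\in A$ therefore has $\min(t,1-t)\ge c^2/4$.

*(T2).* Each $y^*$ belongs to $A$ with probability at most $B(p)\le nB$. By Hoeffding's inequality, the expected number of $y^*\in A$ with $|t-1/2|^2>\log n/n$ is at most $2|A|/n$. Also $\mathsf E\tilde m(A)\le nB$. So, with probability tending to one, at least half of $A$ has $|t-1/2|^2\le\log n/n$, and $\tilde m(A)\le n^2B$. That half has $m^*$-mass at least $1/(2n^3)$.

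*(T3).* Fix $\gamma\ne T$, and let $U=\gamma\cap T$ and $S=\gamma\cup T$. After a deterministic rotation, $Z=(Z_1,Z_2,Z_3)$, where $(\mathbf 1,Z_1)$ spans the columns of $X_U$, $(\mathbf 1,Z_1,Z_2)$ spans those of $X_S$, and $Z_2$ has $h$ columns. We have $\|(P_\gamma-P_T)y^*\|\le\|(P_S-P_U)y^*\|$.

Given $(Z_1,Z_3)$, the matrix $P_S-P_U$ projects onto a uniform $h$-dimensional subspace of a space of dimension at least $n/2$. Since $\|y^*\|^2\le n$, concentration on the sphere gives $\|(P_S-P_U)y^*\|^2\le C(h+x)$ except with conditional probability $e^{-x}$.

If $y^*\in A$, then $y^*$ is not strictly separated by $(Z_1,Z_3)$. So (22) and (23) give
$$\mathsf E\,m^*\{\|(P_\gamma-P_T)y^*\|^2>C(h+x)\}\le\frac nB\,B(p-h)e^{-x}\le n^{h+2}e^{-x}.$$
Take $x=(3h+2j+2)\log n$ and sum over $\gamma$. For large $M$ we obtain $\mathsf E\,m^*(G_j^c)\le n^{-2j}$. Markov's inequality and a sum over $j$ give (T3).

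### C.3 Large models

Adding models only increases $\Omega_n$, so (b) and (c) are proved for every $q$. For (a), let $s\ge1$. The bound (13) holds for every $q$, so it suffices to show that $\sum_{p_\gamma>q_0}f(\gamma)M_\gamma=O_P(n^{-6d})$.

Write $X\beta^0=\beta_0^0\mathbf 1+\sigma g$ with $g\sim\mathsf N(0,I_n)$. Here $0<\sigma\le C$ and $n\sigma^2\ge cC_\beta d\log n$. Gaussian integration by parts gives
$$\mathsf E(g_iy_i)=\sigma\,\mathsf Ew(\beta_0^0+\sigma g_i)\ge4c_3\sigma$$
for some $c_3>0$. By Chebyshev's inequality and the bound on $\|Z\|$, the event
$$\mathcal F=\{g^Ty\ge2c_3\sigma n,\ \|Z\|\le3\sqrt n\}$$
has probability tending to one.

Let $Q_\gamma$ be the joint law under which $X$ is Gaussian and $y$ follows the LPEP prior predictive of model $\gamma$. Then $\mathsf E(M_\gamma\mathbf 1_{\mathcal F})=Q_\gamma(\mathcal F)$. Rotate $Z$ into $(Z_1,Z_2)$ so that $(\mathbf 1,Z_1)$ spans the columns of $X_\gamma$ and
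$$g=Z_1u+\lambda z,\qquad\|u\|\le1,\quad0\le\lambda\le1,$$
where $z$ is one column of $Z_2$. The last term is absent for the full model. On $\mathcal F$, either $u^TZ_1^Ty\ge c_3\sigma n$ or $z^Ty\ge c_3\sigma n$.

Under $Q_\gamma$, the law of $y$ given $X$ depends only on the column spaces of $X_\gamma$ and $X$. These do not change when $Z_1$ is multiplied on the right by an orthogonal matrix. So $Z_1^Ty$ is rotation invariant in $\mathbb R^{p_\gamma}$. Its norm is at most $3n$ on $\mathcal F$. The spherical cap bound shows that the first alternative occurs together with $\mathcal F$ with probability at most $e^{-cp_\gamma\sigma^2}$.

For the second alternative, let $A'$ be the analogue of $A$ for the rotated design with $z$ deleted. Then $A\subset A'$, and (22) gives
$$m^*(y^*)\le(n/B)\,\tilde m(y^*)\mathbf 1(y^*\in A').$$
For $y^*\in A'$, the predictive law of $y$ given $y^*$ under model $\gamma$ is well defined. Neither this law nor $A'$ involves $z$. Integrating over $z$ first, we get
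$$Q_\gamma(z^Ty\ge c_3\sigma n)\le(n/B)\,B(p-1)\,e^{-c_3^2\sigma^2n/2}\le n^3e^{-c_3^2\sigma^2n/2}.$$

For $p_\gamma>q_0$ and large $C_\beta$, it follows that $Q_\gamma(\mathcal F)\le2n^3e^{-cn\sigma^2}\le n^{-6d}$. Sum against $f(\gamma)$ and apply Markov's inequality. $\square$

## Appendix D. Proof of Theorem 3 (Inconsistency beyond the separation threshold)

*The design.* Split rows $2,\dots,n$ into sets $I_1$ and $I_0$, of sizes $n_1=\lfloor(\kappa-1/2)n\rfloor$ and $n_0=n-1-n_1$. Put $p_0=p-n_1$, so that $p_0/n_0\to1/(3-2\kappa)\in(1/2,1)$. On these rows:

- covariate $1$ is the indicator of $I_1$;
- the next $n_1-1$ covariates are standard Gaussian on $I_1$ and zero on $I_0$;
- the last $p_0$ covariates form a standard Gaussian block $Z_0$ on $I_0$ and are zero on $I_1$.

Let $\eta=e^{-4n}$. Row $1$ is $1-\eta$ times the average row of $I_0$ plus $\eta$ times the average row of $I_1$. By (1), the sample $e_1=(1,0,\dots,0)$ belongs to $A$.

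Let $\mathcal B$ be the set of $y^*$ whose restriction to $I_0$ is not strictly separated by $Z_0$. Wendel's formula shows that $\mathsf E\tilde m(\mathcal B)$ is exponentially small. Appendix C.1 applies to each block with its own intercept, and row $1$ is an average of the other rows. We may therefore fix a realization for which (R1)–(R3) hold, $\tilde m(\mathcal B)\le e^{-cn}$, the design has full rank, and the first $n_1$ covariates form an invertible matrix on $I_1$.

The linear predictor can then be prescribed freely on $I_1$ without changing it on $I_0$. Suppose that $y^*\notin\mathcal B$ and $y_i^*=y_1^*$ for some $i\in I_1$. Separate both blocks, and make the predictor at $i$ large enough in absolute value to give row $1$ the correct sign. This separates $y^*$ strictly. Consequently, every $y^*\in A\setminus\mathcal B$ is constant on $I_1$.

Strict separability and membership in $A$ are open conditions on $X$. A small enough perturbation of the covariates, by at most $\eta/n$ per entry, therefore achieves general position and preserves these conclusions. Since $\tilde m(e_1)\asymp n^{-3/2}$, we have $m^*(\mathcal B)\le Cn^{3/2}e^{-cn}$.

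*The true model.* Let $T=\{0,1\}$ and $y^*\in A\setminus\mathcal B$, and let $\hat\mu_i$ be the fitted probabilities. The residuals on $I_1$ have a common sign. So the score equation for covariate $1$ gives
$$\sum_{i\in I_1}x_{i1}|y_i^*-\hat\mu_i|\le\sum_{i\notin I_1}|x_{i1}|\le2\eta.$$
Since $\hat\mu_i(1-\hat\mu_i)\le|y_i^*-\hat\mu_i|$, we get $(H_T)_{11}\le5\eta$ and $|H_T|\le2n\eta$.

Given such a $y^*$ and $\delta\ge e^{-n}$, the prior density is at most $\sqrt ne^{-n}$. Each hyperprior gives $\{\delta<e^{-n}\}$ probability at most $e^{-n}$. So the unit ball around $\beta^0$ has exponentially small prior mass. Outside that ball, (4) and (5) give $\Lambda\le e^{-cn}$ with probability tending to one. Hence $M_T=O_P(e^{-c_4n})$, for some $c_4\in(0,1]$ that does not depend on $b\in(0,1]$.

*The null model.* For every $y^*\in A$, its observed information is $nt(1-t)\ge1/2$. Each hyperprior gives $[n,2n]$ probability at least $1/6$. By (8), the prior density of the intercept is at least $cn^{-1/2}$ on $[-1/n,1/n]$. The bound $|\log\Lambda(u)|\le\|Xu\|_1$ then gives $M_{\{0\}}\ge cn^{-3/2}e^{-2nb}$.

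Take $b=c_4/4$. Then $M_T/M_{\{0\}}\to0$ in probability, and $f(T)\le f(\{0\})$. $\square$

## Appendix E. Proof of Theorem 4 (The hyper-$g/n$ version)

*The design.* The intercept and nine indicators describe ten groups. The LPEP is equivariant under linear reparametrization, so we use the group logits $\theta\in\mathbb R^{10}$ and a last coefficient $b$. A row is written $(\nu,z)$, where $\nu$ is a probability vector, and its linear predictor is $\nu^T\theta+zb$.

Let $\nu_1,\dots,\nu_{10}$ be the coordinate vectors. Rows $2,\dots,11$ are the vectors $(\nu_g,0)$. The later rows cycle through the twenty vectors $(\nu_g,-1)$ and $(\nu_g,-2)$.

For $\lambda\in[-20,0]$, let $\theta(\lambda)=(\lambda,\lambda+1,\dots,\lambda+9)$. Let $\mu_i$ be the success probabilities at $(\theta(\lambda),3\log n)$, with the first row defined by
$$x_1=\sum_{i\ge2}\mu_ix_i\Big/\sum_{i\ge2}\mu_i.$$
The sum $\sum_{i\ge1}\mu_i$ is continuous in $\lambda$. It exceeds one at $\lambda=0$ and is below one at $\lambda=-20$. Fix $\lambda$ at which it equals one, and set $\theta^0=\theta(\lambda)$ and $\beta^0=(\theta^0,0)$. The rows are bounded, and the eigenvalues of $X^TX/n$ are bounded below.

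*The full model.* By construction, $(\theta^0,3\log n)$ solves the score equations for $y^*=e_1$. Its observed information satisfies
$$u^THu\asymp\|u_\theta\|^2+n^{-2}u_b^2.$$
Given $y^*=e_1$ and $\delta\in[1/n,2/n]$, the prior density is therefore at least $cn^{11/2-1}$ within distance $n^{-1/2}$ of $\beta^0$. These values of $(y^*,\delta)$ have probability at least $cn^{-3/2}n^{-2}$. The ball has volume of order $n^{-11/2}$, so the second inequality of (5) gives
$$M_{\mathrm{full}}\ge cn^{-9/2}.$$

*The true model.* Choose $\tau$ with $\operatorname{logit}(2\tau)=-22$. Choose $\epsilon\in(0,\tau/2]$ so that $\operatorname{logit}(t+\epsilon)-\operatorname{logit}(t-\epsilon)\le1$ for all $t\in[\tau,1-\tau]$.

By the score equations under $T$, each $\psi'(\hat\theta_g)$ is within $O(1/n)$ of the mean of $y^*$ in group $g$, row $1$ being excluded. Lemma 2 gives $m^*\le C\tilde m$. By Hoeffding's inequality, all the $\psi'(\hat\theta_g)$ are then within $\epsilon$ of $t$, outside a set of $m^*$-mass $Ce^{-cn}$.

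Consider such a $y^*$ and any $\theta$ with $\|\theta-\theta^0\|\le1$. We claim that
$$Q:=(\theta-\hat\theta)^TH_T(\theta-\hat\theta)\ge c\operatorname{tr}H_T.$$
If $t\notin[\tau,1-\tau]$, the coordinates of $\theta-\hat\theta$ have a common sign and absolute value at least one, so $Q\ge\operatorname{tr}H_T$. Otherwise $H_T\succeq cnI$ and $\operatorname{tr}H_T\le n$. In that case the coordinates of $\hat\theta$ differ by at most one while $\theta_{10}-\theta_1\ge7$, so $\|\theta-\hat\theta\|\ge3$. This proves the claim.

The conditional prior density at $\theta$ is thus at most
$$(\operatorname{tr}H_T/\delta)^5\exp\{-c\operatorname{tr}H_T/(2\delta)\}\le C$$
for every $\delta$. By (4) and (5), with probability tending to one, $\Lambda\le n^{-6}$ outside a ball of radius $C\sqrt{\log n/n}$. That ball has prior mass $O\{(\log n/n)^5\}$. Hence $M_T=O_P\{(\log n/n)^5\}=o_P(M_{\mathrm{full}})$. The prior odds of the two models are constant, so $\Pr(\gamma=T\mid y)\to0$ in probability. $\square$

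## References

- Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71, 1–10.
- Barber, R. F. and Drton, M. (2015). High-dimensional Ising model selection with Bayesian information criteria. *Electronic Journal of Statistics* 9, 567–607.
- Barber, R. F., Drton, M. and Tan, K. M. (2016). Laplace approximation in high-dimensional Bayesian regression. In *Statistical Analysis for High-Dimensional Data*. Springer. arXiv:1503.08337.
- Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics* 48, 27–42.
- Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* 14, 326–334.
- Cox, D. R. and Reid, N. (1987). Parameter orthogonality and approximate conditional inference. *Journal of the Royal Statistical Society B* 49, 1–39.
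- Fouskakis, D., Ntzoufras, I. and Draper, D. (2015). Power-expected-posterior priors for variable selection in Gaussian linear models. *Bayesian Analysis* 10, 75–107.
- Fouskakis, D., Ntzoufras, I. and Perrakis, K. (2018). Power-expected-posterior priors for generalized linear models. *Bayesian Analysis* 13, 721–748.
- Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya* 11, 317–333.
- Lee, J., Chae, M. and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
- Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
- Pérez, J. M. and Berger, J. O. (2002). Expected-posterior prior distributions for model selection. *Biometrika* 89, 491–512.
- Pisier, G. (1989). *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press.
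- Porwal, A. and Rodriguez, A. (2021). Laplace power-expected-posterior priors for generalized linear models with applications to logistic regression. arXiv:2112.02524.
- Porwal, A. and Rodríguez, A. (2024). Laplace power-expected-posterior priors for logistic regression. *Bayesian Analysis* 19(4). doi:10.1214/23-BA1389.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wendel, J. G. (1962). A problem in geometric probability. *Mathematica Scandinavica* 11, 109–111.
- Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B* 76, 217–242.
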